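# Metric inequalities with bounded coefficients for multicommodity capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract** Cutset inequalities have coefficients 0 and 1, but do not characterize the capacities that support a multicommodity flow. Metric inequalities do, but may need exponentially large coefficients. We study the classes in between. Let $\Gamma$ be the worst factor by which a capacity vector on $n$ nodes must be scaled to become feasible, given that it satisfies all metric inequalities with integer coefficients at most $L$. Fix $0<\delta<1$ and let $n$ be large. For undirected networks, we show that $\Gamma=1+\Theta(\log n/\log L)$ when $2^{\sqrt{\log n}}\le L\le n^{1-\delta}$, and that $\Gamma=1+\Theta(1/\log L)$ when $n^{1+\delta}\le L\le 2^{n/4}$. For directed networks, we show that $\Gamma=1+\Theta(\log n/\log L)$ when $n^{1+\delta}\le L\le 2^{n^{1-\delta}}$. For fixed $0<\varepsilon<1$, coefficients of size $O(n)$ guarantee the factor $1+\varepsilon$ in undirected networks. In directed networks, the size required lies between $n^{1/\varepsilon-1-o(1)}$ and $n^{1/\varepsilon+1+o(1)}$.

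**Keywords** Multicommodity capacitated network design · Metric inequalities · Cutset inequalities · Flow-cut gap

## 1 Introduction

Many algorithms for capacitated network design eliminate the flow variables and enforce the existence of a routing through inequalities on the capacities [2, 3, 8]. The choice of these inequalities is a compromise between simplicity and strength.

Consider a network $G=(N,A,K)$, where $N$ contains the nodes, $A$ the arcs and $K$ the commodities. Commodity $k$ must send $d_k>0$ units from $O(k)$ to $D(k)$, and we assume that a path between these nodes exists. In an undirected network, the elements of $A$ are edges, whose capacity is shared by both directions. A capacity vector $\omega\ge0$ is *feasible* if it supports a fractional routing of all demands. We denote the set of feasible vectors by $P(G)$.

For a length vector $\alpha\ge0$, let $\rho_\alpha(i,j)$ be the shortest path distance from $i$ to $j$. Iri [12] and Onaga and Kakusho [21] showed that $\omega\in P(G)$ if and only if $\omega$ satisfies the *metric inequalities*

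$$\sum_{e\in A}\omega_e\alpha_e\ \ge\ \sum_{k\in K}d_k\,\rho_\alpha(O(k),D(k)),\qquad\forall\alpha\ge0.\tag{1}$$

Costa, Cordeau and Gendron [8] related two familiar classes to (1):

- *Benders inequalities associated to extreme rays.* The non-trivial ones are metric inequalities, and they describe $P(G)$ exactly.
- *Cutset inequalities.* After strengthening by shortest paths, they are the metric inequalities in which $\alpha$ is the incidence vector of a cutset. In general, they describe only a relaxation of $P(G)$.

Their experiments indicate that an algorithm does not always benefit from using extreme rays only. It is therefore natural to ask how complicated the inequalities must be if an approximate description of $P(G)$ is enough.

We say that a length vector, and its metric inequality, have *order $L$* if $\alpha\in\{0,1,\dots,L\}^A$, where $L\ge1$ is an integer. Let $P_L(G)$ be the set of vectors $\omega\ge0$ that satisfy all inequalities of order $L$. We define

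$$\Gamma^u(n,L)=\inf\{g\ge1 : gP_L(G)\subseteq P(G)\text{ for all undirected }G\text{ with }|N|\le n\},$$

and we define $\Gamma^d(n,L)$ in the same way for directed networks. These factors bound the loss incurred when any nonnegative linear cost is minimized over $P_L(G)$ instead of $P(G)$.

The case $L=1$ belongs to the theory of flow-cut gaps. The gap is $\Theta(\log n)$ in undirected networks [1, 16, 17]. In directed networks, it is at least $n^{1/7-o(1)}$ [7] and at most $n^{1/3+o(1)}$ [4]. The closest work on larger $L$ is by Debgupta, Skutella and Warode [9, Appendix F], who consider the same classes in directed networks. They show that order $n^{(|A|+|K|-1)/2}$ gives an exact description, and that no fixed order improves the worst-case factor 2 for two commodities. We know of no earlier tight bound in which $L$ grows with $n$.

Our results are the following, for fixed $\delta,\varepsilon\in(0,1)$ and large $n$:

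1. If $2^{\sqrt{\log n}}\le L\le n^{1-\delta}$, then $\Gamma^u(n,L)=1+\Theta(\log n/\log L)$. The order needed to guarantee a factor $g$ is $n^{\Theta(1/g)}$, for $g$ between 2 and a small constant times $\sqrt{\log n}$.
2. If $n^{1+\delta}\le L\le2^{n/4}$, then $\Gamma^u(n,L)=1+\Theta(1/\log L)$. There is thus a threshold at exponent one: for $L=n^\theta$, the factor tends to 1 if $\theta>1$ and stays away from 1 if $\theta<1$.
3. If $n^{1+\delta}\le L\le2^{n^{1-\delta}}$, then $\Gamma^d(n,L)=1+\Theta(\log n/\log L)$. No polynomial order makes the directed factor tend to 1.
4. Order $2^{O(1/\varepsilon)}n$ guarantees the factor $1+\varepsilon$ in undirected networks. In directed networks, the least such order lies between $n^{1/\varepsilon-1-o(1)}$ and $n^{1/\varepsilon+1+o(1)}$.

These are worst-case statements over all networks. The lower bounds use complete networks in which many arcs are closed, that is, have capacity zero.

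Section 2 gives the two criteria on which the bounds rest. Directed networks are treated in Sect. 3. Undirected networks, which require most of the work, are treated in Sect. 4. Section 5 lists the ranges that remain open. Throughout, $\log$ has base 2, $x_+=\max\{x,0\}$, and $c,C$ are positive absolute constants that may change from line to line.

## 2 Metric inequalities of bounded order

In this section, we reduce bounds on $\Gamma^u$ and $\Gamma^d$ to statements about distances. We write $\Gamma$ for either quantity.

**Lemma 1** *Let $\kappa_1\ge\kappa_2>0$. Suppose that, for every network with at most $n$ nodes and every $\alpha>0$, there is a measure $\mu$ on the vectors $\beta$ of order $L$ such that*

$$\int\beta_e\,d\mu\le\kappa_1\alpha_e\quad\text{and}\quad\int\rho_\beta(i,j)\,d\mu\ge\kappa_2\,\rho_\alpha(i,j)$$

*for all $e\in A$ and all origin–destination pairs $(i,j)$. Then $\Gamma(n,L)\le\kappa_1/\kappa_2$.*

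*Proof* Let $\omega\in P_L(G)$. Integrating the inequalities of order $L$ against $\mu$ shows that $(\kappa_1/\kappa_2)\omega$ satisfies (1) for $\alpha$. Continuity extends this to all $\alpha\ge0$. □

An *$L$-metric* is a function $\rho:N\times N\to\{0,\dots,L\}$ that vanishes on the diagonal and satisfies the triangle inequality. In the undirected case, it must also be symmetric. Given capacities and demands, we write

$$\operatorname{cap}(\rho)=\sum_{(i,j)\in A}\omega_{ij}\rho(i,j),\qquad\operatorname{dem}(\rho)=\sum_{k\in K}d_k\,\rho(O(k),D(k)).$$

**Lemma 2** *Let $\kappa_1,\kappa_2>0$, and consider a network with at most $n$ nodes and capacities $\omega$. Suppose that $\operatorname{dem}(\rho)\le\kappa_1\operatorname{cap}(\rho)$ for every $L$-metric $\rho$. Suppose also that some reference lengths $\bar\alpha\ge0$ satisfy $\operatorname{dem}(\rho_{\bar\alpha})\ge\kappa_2\,\omega\cdot\bar\alpha>0$. Then $\Gamma(n,L)\ge\kappa_2/\kappa_1$.*

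*Proof* Form $G$ by adding all missing arcs with capacity zero. If $\alpha$ has order $L$ on $G$, then $\rho_\alpha$ is an $L$-metric and $\rho_\alpha(i,j)\le\alpha_{ij}$. Hence $\kappa_1\omega\in P_L(G)$. Extend $\bar\alpha$ to the new arcs by lengths so large that no origin–destination distance changes. Its metric inequality shows that $g\kappa_1\omega$ is infeasible when $g\kappa_1<\kappa_2$. □

## 3 Directed networks

In this section, we show that ordinary rounding of the lengths is essentially the best possible method in directed networks, once $L$ is a large power of $n$.

**Proposition 1** *For all $n$ and $L$, we have $\Gamma^d(n,L)\le(1+\ln L)/\ln(1+L/n)$.*

*Proof* For $t>0$, let $\beta^t_e=\min\{L,\lfloor\alpha_e/t\rfloor\}$. Then

$$\int_0^\infty\beta^t_e\,dt=\sum_{q=1}^L\frac{\alpha_e}{q}\le(1+\ln L)\alpha_e.$$

Let $\ell=\rho_\alpha(i,j)$. A simple path has fewer than $n$ arcs, so $\rho_{\beta^t}(i,j)\ge\min\{L,(\ell/t-n)_+\}$. The integral of this bound over $t$ equals $\int_0^L\ell/(n+q)\,dq=\ell\ln(1+L/n)$. Lemma 1 applies. □

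For the lower bound, we build a sequence of paths. Nearly tight lengths must grow by a large factor from each path to the next.

**Proposition 2** *Let $m,J\ge1$ and $q\ge2$ be integers with $n\ge2(J+1)(q+1)$. Then*

$$\Gamma^d(n,L)\ge\frac J{J+1}\left(1+\frac1{m'}\right),\qquad\text{where }m'=m+2Lq^{-m}.$$

*Proof* Take disjoint directed paths $\Pi_0,\dots,\Pi_J$. Each consists of $q$ *main arcs*, with a *connector* between consecutive main arcs. The main arcs of $\Pi_j$ have capacity $q^{-j-1}$ and reference length $q^j$.

For $j=1,\dots,J$, create two new nodes $O(j)$ and $D(j)$, with demand $q^{-j}$. Add connectors

- from $O(j)$ to the first node of $\Pi_{j-1}$, and from the last node of $\Pi_{j-1}$ to $D(j)$;
- from $O(j)$ to the tail of each main arc of $\Pi_j$, and from the head of each such arc to $D(j)$.

All connectors have capacity $2L$ and reference length 0. A path for commodity $j$ uses all of $\Pi_{j-1}$ or at least one main arc of $\Pi_j$. Its reference distance is therefore $q^j$. Thus $\operatorname{dem}(\rho_{\bar\alpha})=J$ and $\omega\cdot\bar\alpha=J+1$.

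By Lemma 2, it remains to show that $\operatorname{cap}(\rho)\ge(1+1/m')\operatorname{dem}(\rho)$ for every $L$-metric $\rho$. Since $\operatorname{dem}(\rho)\le L$, we may assume that $\rho$ vanishes on all connectors. We may also assume that $\operatorname{dem}(\rho)>0$.

Let $y_j$ be the contribution of $\Pi_j$ to $\operatorname{cap}(\rho)$, and let $g_j=q^{-j}\rho(O(j),D(j))$. The route through $\Pi_{j-1}$ gives $g_j\le y_{j-1}$. Averaging over the $q$ routes through single main arcs of $\Pi_j$ gives $g_j\le y_j$. Let $g_r$ be the largest of the $g_j$. Using the first inequality for $j\le r$ and the second for $j\ge r$, we obtain

$$\operatorname{cap}(\rho)\ge\operatorname{dem}(\rho)+g_r.$$

Let $h$ be the first index with $g_h>0$. Integrality gives $g_r\ge q^{-h}$, and hence

$$\operatorname{dem}(\rho)\le mg_r+\sum_{j\ge h+m}Lq^{-j}\le m'g_r.$$

The last two inequalities prove the claim. □

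**Theorem 1**

(a) *Fix $\delta\in(0,1)$. If $n$ is large and $n^{1+\delta}\le L\le2^{n^{1-\delta}}$, then $\Gamma^d(n,L)=1+\Theta(\log n/\log L)$, with constants depending only on $\delta$.*

(b) *Fix $\theta>0$, and let $L=\lfloor n^\theta\rfloor$ with $n\to\infty$. Then $\Gamma^d(n,L)\ge1+\frac1{\theta+1}-o(1)$. If $\theta>1$, then also $\Gamma^d(n,L)\le1+\frac1{\theta-1}+o(1)$.*

*Proof* For $L>n$, Proposition 1 gives $\Gamma^d(n,L)-1\le(1+\ln n)/\ln(L/n)$. This proves both upper bounds.

For the lower bound in (a), take $q=\lfloor n^{\delta/2}\rfloor$, $m=\lceil\log(2L)/\log q\rceil$ and $J=2m+3$ in Proposition 2. The network has $O(n^{1-\delta/2})$ nodes and $m'\le m+1$, so the factor is at least $1+1/(2m+2)$.

For (b), fix $J$ and take $m=\lfloor\theta\rfloor+1$ and $q=\lfloor n/(2J+2)\rfloor-1$. Then $m'\to m\le\theta+1$ as $n\to\infty$. Since $J$ is arbitrary, the bound follows. □

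## 4 Undirected networks

We now turn to undirected networks. Section 4.1 gives two rounding methods, one for each side of the threshold. Sections 4.2 and 4.3 give the lower bounds, and Sect. 4.4 combines the results.

### 4.1 Upper bounds

Components can be treated separately, so we assume that $G$ is connected. We fix lengths $\alpha>0$.

In Proposition 1, an arc is paid for over a range of $t$ of ratio $L$, while a distance is recovered only over a range of ratio $L/n$. We remove this difference by a growth process. It is a variant of the moat growing of Goemans and Williamson [11], and it is related to the ball construction of Jerrard [13] and Sandier [22].

Each node $i$ has a radius $r_i(t)$, with $r_i(0)=0$. For an edge $e=ij$, put

$$u_e(t)=\min\{\alpha_e,\ r_i(t)+r_j(t)\}.$$

The edge is *tight* when $u_e(t)=\alpha_e$. The *clusters* at time $t$ are the connected components formed by the tight edges. Each radius grows at a rate equal to the number of nodes in its cluster. The process is piecewise linear, and every edge eventually becomes tight.

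**Lemma 3** *If $i$ and $j$ lie in a cluster $S$ at time $t$, then $\rho_\alpha(i,j)\le2|S|t$.*

*Proof* Whenever two clusters merge, record one tight edge between them, handling simultaneous merges one at a time. The recorded edges form a forest in which every past or present cluster is a subtree. Let $\Pi$ be the forest path from $i$ to $j$.

At any earlier time, the edges of $\Pi$ inside clusters are already tight. Each cluster met by $\Pi$ is contained in $S$ and is incident to at most two of the other edges of $\Pi$. Thus $\sum_{e\in\Pi}u_e$ grows at rate at most $2|S|$. At time $t$, this sum is the length of $\Pi$. □

**Proposition 3** *If $\lambda=L/(2n)$ satisfies $\ln\lambda>4$, then*

$$\Gamma^u(n,L)\le1+\frac4{\ln\lambda-4}.$$

*Proof* For $t>0$, define

$$\beta^t_e=\left\lfloor\frac{u_e(\lambda t)-u_e(t)}t\right\rfloor.$$

Since $u_e$ grows at rate at most $2n$, the vector $\beta^t$ has order $L$. Moreover,

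$$\int_0^\infty\beta^t_e\,dt\le\int_0^\infty\frac1t\int_t^{\lambda t}u_e'(x)\,dx\,dt=\alpha_e\ln\lambda.\tag{2}$$

Fix distinct nodes $i,j$ and let $\ell=\rho_\alpha(i,j)$. Let $\tau$ be the first time at which they share a cluster, and let $S$ be that cluster. Consider any $t$ with $3\tau/\lambda\le t\le\tau/5$.

Edges that are tight at time $t$ have $\beta^t_e=0$. We can therefore choose a $\beta^t$-shortest path $\Pi$ from $i$ to $j$ that meets each cluster of time $t$ in at most one subpath, made of tight edges. Call its other edges *links*. Let $M$ be the total size of the clusters that it meets, and put

$$Y=\sum_{e\in\Pi}\bigl(u_e(\lambda t)-u_e(t)\bigr).$$

There are fewer than $M$ links, so $t\rho_{\beta^t}(i,j)\ge Y-Mt$. We bound $Y$ in two ways.

(a) $Y\ge M(\tau-t)$. At each time in $[t,\tau)$, the path meets at least two clusters, of total size at least $M$. Each of them is incident to an edge of $\Pi$ that leads to another cluster and so is not tight. Hence $\sum_{e\in\Pi}u_e$ grows at rate at least $M$.

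(b) $Y\ge\ell-4Mt$. Suppose first that all edges of $\Pi$ are tight at time $\lambda t$. By Lemma 3, the links have total $\alpha$-length at least $\ell-2Mt$. Their values $u_e(t)$ sum to at most $2Mt$, because $r_x(t)$ is at most $t$ times the size of the cluster of $x$. This gives the bound.

Suppose instead that some edge of $\Pi$ is not tight at time $\lambda t$. At each time in $[\tau,\lambda t]$, the first non-tight edge of $\Pi$ is incident to the cluster of $i$, which contains $S$. Then $Y\ge|S|(\lambda t-\tau)\ge2|S|\tau\ge\ell$, by Lemma 3.

Thus $t\rho_{\beta^t}(i,j)$ is at least $M(\tau-2t)$ and at least $\ell-5Mt$. We eliminate $M$ by averaging these bounds with weights proportional to $5t$ and $\tau-2t$:

$$t\rho_{\beta^t}(i,j)\ge\ell\,\frac{\tau-2t}{\tau+3t}\ge\ell\left(1-\frac{5t}\tau\right).$$

Dividing by $t$ and integrating over $[3\tau/\lambda,\tau/5]$ gives

$$\int_0^\infty\rho_{\beta^t}(i,j)\,dt\ge\ell\bigl(\ln(\lambda/15)-1\bigr)\ge\ell(\ln\lambda-4).$$

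Together with (2) and Lemma 1, this proves the result. □

For smaller $L$, we use the random partitions of Calinescu, Karloff and Rabani [5], with the analysis of Fakcharoenphol, Rao and Talwar [10]. We need the following form, which follows from [18, Lemma 3.1]. Let $(N,\rho)$ be a finite metric space with closed balls $B(i,r)$. For every $\Delta>0$, there is a random partition of $N$ into parts of diameter at most $\Delta$ such that

$$\Pr[i,j\text{ lie in different parts}]\le C\,\frac{\rho(i,j)}\Delta\,\ln\frac{|B(i,\Delta)|}{|B(i,\Delta/8)|}\quad\text{whenever }\rho(i,j)\le\frac\Delta8.\tag{3}$$

**Proposition 4** *For all $n$ and $L$, we have $\Gamma^u(n,L)\le C\bigl(1+\log n/\log(2L)\bigr)$.*

*Proof* Let $\rho=\rho_\alpha$. For each $\Delta\in\{2^h:h\in\mathbb Z\}$, draw a partition as above and choose a representative in each part. Denote by $\hat\imath$ the representative of $i$, and set

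$$\beta^\Delta_{ij}=\min\{L,\lceil\rho(\hat\imath,\hat\jmath)/\Delta\rceil\}.$$

Let $\mu$ be the sum, over $\Delta$, of $\Delta$ times the distribution of $\beta^\Delta$.

If $\rho(i,j)=\ell>0$, the triangle inequality gives $\Delta\rho_{\beta^\Delta}(i,j)\ge\min\{L\Delta,\ell-2\Delta\}$. This is at least $\ell/8$ when $\ell/(8L)\le\Delta\le\ell/4$. There are at least $\lfloor\log(2L)\rfloor$ such values of $\Delta$, so we may take $\kappa_2=\log(2L)/16$ in Lemma 1.

Now let $ij$ be an edge, with $\ell=\rho(i,j)\le\alpha_{ij}$. We always have $\Delta\beta^\Delta_{ij}\le\min\{L\Delta,\ell+3\Delta\}$. The values $\Delta<8\ell$ therefore contribute at most $C\ell\log(2L)$ to $\int\beta_{ij}\,d\mu$. For $\Delta\ge8\ell$, we have $\beta^\Delta_{ij}\le4$, and $\beta^\Delta_{ij}=0$ unless $i$ and $j$ are separated. The logarithms in (3) sum to at most $3\ln n$, so these values contribute at most $C\ell\log n$. We may thus take $\kappa_1=C(\log(2L)+\log n)$. □

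### 4.2 Lower bounds for factors close to one

The next two bounds use copies of the $K_{2,3}$ instance of Okamura and Seymour [20], attached to a common path. Each copy penalizes lengths that differ on the two halves of an interval.

Let $\mathcal I$ be a finite family of real intervals, with weights $w_I>0$. The *spine* is the path through their endpoints and midpoints, in increasing order. Its capacities are initially zero. For each $I=[u,v]\in\mathcal I$, with midpoint $m_1$, we do the following:

- Add nodes $m_2$ and $m_3$, each joined to $u$ and $v$ by edges of capacity $4w_I/3$.
- Add $4w_I/3$ to the capacity of every spine edge in $I$.
- Create demand $w_I$ between $u$ and $v$, and between each two of $m_1,m_2,m_3$.

The spine edges have their Euclidean lengths as reference lengths, and the four new edges of $I$ have length $|I|/2$. The new edges create no shortcut between spine nodes, so all four commodities of $I$ have distance $|I|$. Hence

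$$\operatorname{dem}(\rho_{\bar\alpha})=\omega\cdot\bar\alpha=4\sum_Iw_I|I|.\tag{4}$$

Given an $L$-metric $\rho$, let $X_I$ be the sum of $\rho$ over the spine edges in $I$. We denote the halves of $I$ by $I'$ and $I''$.

**Lemma 4** *The slack $\sigma=\operatorname{cap}(\rho)-\operatorname{dem}(\rho)$ satisfies*

$$\sigma\ge\sum_Iw_I\Bigl(|X_{I'}-X_{I''}|+\tfrac13(X_I-L)_+\Bigr)\quad\text{and}\quad\operatorname{dem}(\rho)\le4\sum_Iw_IX_I+3\sigma.$$

*Proof* Both claims can be checked on the contribution of one interval, with $w_I=1$. Put $x_1=X_{I'}$ and $y_1=X_{I''}$, where $I'$ is the half containing $u$. For $i=2,3$, put $x_i=\rho(u,m_i)$ and $y_i=\rho(m_i,v)$. With $z_i=x_i-y_i$, we have

$$\rho(m_i,m_j)\le\min\{x_i+x_j,\ y_i+y_j\}=\tfrac12(x_i+y_i+x_j+y_j)-\tfrac12|z_i+z_j|.$$

Also, $2|z_1|\le|z_1+z_2|+|z_1+z_3|+|z_2+z_3|$. The capacity term of $I$ is $\frac43\sum_i(x_i+y_i)$, so its slack $\sigma_I$ satisfies

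$$\sigma_I\ge|z_1|+\tfrac13\sum_{i=1}^3\bigl(x_i+y_i-\rho(u,v)\bigr).$$

Each term of the sum is nonnegative, and $\rho(u,v)\le\min\{L,X_I\}$. This proves the first claim. It also bounds the capacity term by $4X_I+4\sigma_I$, which proves the second. □

Here and in Sect. 4.3, we use a consequence of the concavity of binary entropy:

$$(x+y)\log(x+y)-x\log x-y\log y\ge2\min\{x,y\},\qquad\forall x,y\ge0.\tag{5}$$

**Proposition 5**

(a) *If $s>\log(2L)$ is an integer and $n\ge3\cdot2^s$, then $\Gamma^u(n,L)\ge1+\dfrac{s-\log(2L)}{27s}$.*

(b) *If $s=\lceil\log(2L)\rceil$ and $n\ge3s+2$, then $\Gamma^u(n,L)\ge1+\dfrac1{27s}$.*

*Proof* By (4) and Lemma 2, a bound $\operatorname{dem}(\rho)\le\kappa\sigma$ for all $L$-metrics implies $\Gamma^u(n,L)\ge1+1/\kappa$.

(a) Let $\mathcal I$ contain all dyadic subintervals of $[0,2^s]$ of length at least 2, with weight 1. The network has fewer than $3\cdot2^s$ nodes. With $X=X_{[0,2^s]}$, we have $\sum_IX_I=sX$.

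Call $I\in\mathcal I$ *light* if $X_I\le2L$. Apply (5) to the halves of every light interval and sum. The terms telescope within each maximal light interval. The terms $x\log x$ left at unit intervals are subtracted, and they are nonnegative because $x$ is an integer. Hence

$$\sum_{I\text{ light}}\bigl(X_I-|X_{I'}-X_{I''}|\bigr)\le X\log(2L).$$

Every other interval satisfies $(X_I-L)/3\ge X_I/6$. Lemma 4 now gives $\sigma\ge(s-\log(2L))X/6$, and then

$$\operatorname{dem}(\rho)\le4sX+3\sigma\le\frac{27s}{s-\log(2L)}\,\sigma.$$

(b) Let $\mathcal I$ contain the intervals $[0,2^j]$, $j=1,\dots,s$, with weights $2^{-j}$. The network has $3s+2$ nodes. Put $y_j=2^{-j}X_{[0,2^j]}$ for $0\le j\le s$, and $Y=\max_jy_j$. Since $L2^{-s}\le1/2$, Lemma 4 gives

$$\sigma\ge\sum_{j=1}^s|y_j-y_{j-1}|+\tfrac13\bigl(y_s-\tfrac12\bigr)_+.$$

If $y_0=0$, then $Y\le\sigma$. Otherwise $Y\ge y_0\ge1$, and $Y\le\frac12+3\sigma\le\frac Y2+3\sigma$. In both cases $Y\le6\sigma$, so $\operatorname{dem}(\rho)\le4sY+3\sigma\le27s\sigma$. □

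### 4.3 A lower bound for large factors

We next prove a lower bound that matches Proposition 4 when $L\ge2^{\sqrt{\log n}}$.

**Proposition 6** *For all $n\ge2$ and $L\ge1$,*

$$\Gamma^u(n,L)\ge\frac{c\log n}{\sqrt{\log n}+\log(2L)}.$$

The network is a variant of the diamond-fold space of Lee and Sidiropoulos [15]. They proved an $\Omega(\sqrt{\log n/\log\log n})$ bound on its approximation by sums of cuts. Naor and Young [19] later obtained the sharp bound $\Omega(\sqrt{\log n})$ for doubling spaces, using the Heisenberg group. The idea of summing triangle inequality defects over scales appears in [6, 14, 15].

These works analyze one cut at a time, whereas an $L$-metric need not be a sum of cuts. We show that an $L$-metric is locally close to a multiple of a single cut, with an error that sums to $O(\log(2L))\operatorname{cap}(\rho)$ over all scales.

*The network.* Fix $s\ge1$. Divide the torus $\mathbb T=(\mathbb R/2^{s+7}\mathbb Z)^2$ into unit squares, called *pixels*. Put $r_j=2^j$. For $j=1,\dots,s$, tile $\mathbb T$ by squares of side $128r_j$ aligned with the pixels, called the *cells of level $j$*. The *core* of such a cell is the concentric square of side $2r_j$.

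For each $b\in\{0,1\}^s$, take a *sheet* with one node $(p,b)$ for every pixel $p$. Within each sheet, join pixels that share a side by an edge of capacity 1. Identify $(p,b)$ with $(p,b')$ whenever $b_j=b'_j$ for all levels $j$ at which $p$ lies in a core. Capacities of parallel edges are added. The network has at most $2^{3s+14}$ nodes.

For every level $j$, every pair $\{b,b'\}$ differing only in coordinate $j$, and every pixel $p$ in a core of level $j$, create a commodity of demand $1/r_j$ between $(p,b)$ and $(p,b')$.

All reference lengths are 1, so $\omega\cdot\bar\alpha=2^{s+1}|\mathbb T|$, where $|\cdot|$ denotes area. A path for a commodity of level $j$ must leave the core in order to change coordinate $j$. For the central $r_j^2$ pixels of a core, the path therefore has length at least $r_j$. Hence

$$\operatorname{dem}(\rho_{\bar\alpha})\ge s\,2^{s-1}\frac{|\mathbb T|}{128^2}=2^{-16}s\;\omega\cdot\bar\alpha.\tag{6}$$

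*Estimates on one sheet.* We view an $L$-metric $\rho$ on one sheet as a periodic pseudometric on the plane, by assigning each point to its pixel. Define the *excess* and the *splitting*

$$\operatorname{ex}(z,v)=\rho(z-v,z)+\rho(z,z+v)-\rho(z-v,z+v),$$

$$\operatorname{sp}(z,v)=\min\{\rho(z-v,z),\ \rho(z,z+v)\}.$$

Both are nonnegative. With $W=[-64,64]^2$, put

$$T_j=\frac1{r_j}\int_W\int_{\mathbb T}\rho(z,z+2r_jv)\,dz\,dv,\qquad 0\le j\le s.$$

Define $E_j$ and $S_j$ in the same way, with the integrands $\operatorname{ex}(z,r_jv)$ and $\operatorname{sp}(z,r_jv)$. Let $\Lambda$ be the sum of $\rho$ over the edges of the sheet.

**Lemma 5** *We have $T_j\le C\Lambda$ for every $j$, and*

$$\sum_{j=1}^sE_j\le C\Lambda,\qquad\sum_{j=1}^sS_j\le C\Lambda\log(6L).$$

*Proof* Move from $z$ to $z+v$ horizontally and then vertically. Integrated over $z\in\mathbb T$, the number of uses of a horizontal edge is $|v_1|$, and that of a vertical edge is $|v_2|$. Thus $\int_{\mathbb T}\rho(z,z+v)\,dz\le\|v\|_\infty\Lambda$, which gives $T_j\le C\Lambda$.

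Translation invariance of the integral gives $E_j=T_{j-1}-T_j$. Hence $\sum_jE_j\le T_0\le C\Lambda$. So far, the argument applies to any pseudometric on the pixels.

The function $\varphi(x)=x\log(6L/x)$ is concave and increasing on $[0,2L]$, with $\varphi(0)=0$. Therefore $\varphi\circ\rho$ is a pseudometric. Since $\rho$ is integral, the sum of $\varphi\circ\rho$ over the edges is at most $\Lambda\log(6L)$. For $x=\rho(z-v,z)$ and $y=\rho(z,z+v)$, the excess of $\varphi\circ\rho$ is at least

$$\varphi(x)+\varphi(y)-\varphi(x+y)\ge2\operatorname{sp}(z,v),$$

by (5). The bound on the total excess, applied to $\varphi\circ\rho$, proves the last claim. □

The next lemma concerns one cell, rescaled to $W$, so that its core becomes $Q=[-1,1]^2$. For the rescaled pseudometric, let $\mathcal T$, $\mathcal E$ and $\mathcal S$ be the integrals of $\rho(z,z+2v)$, $\operatorname{ex}(z,v)$ and $\operatorname{sp}(z,v)$ over $(z,v)\in W\times W$. The lemma finds directions in which the core can be crossed cheaply. For the final bound, it is essential that the coefficient of $\mathcal S$ does not depend on $\eta$.

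**Lemma 6** *For every $\eta\in(0,1]$, there is a set $V\subseteq\{v:3\le\|v\|_2\le4\}$ of area at least $\eta/3$ such that*

$$\int_Q\rho(z-v,z+v)\,dz\le C\left(\eta\mathcal T+\mathcal S+\frac{\mathcal E}\eta\right),\qquad\forall v\in V.$$

*Proof* Let $U=[-5,5]^2$. The proof has four steps.

(1) *Every point is close to a large part of the cell.* For $z\in U$, let $t(z)$ be the least integer for which

$$H(z)=\{x\in W:\rho(z,x)\le t(z)\}$$

has area greater than $|W|/3$. Let $m(z)$ be the mean of $\operatorname{sp}(z,v)$ for $v$ uniform in $W$. By Markov's inequality, $\operatorname{sp}(z,v)\le10m(z)$ with probability at least $0.9$. By the symmetry $v\mapsto-v$, we have $\rho(z,z+v)\le10m(z)$ with probability at least $0.45$. The probability that $z+v\notin W$ is at most $10/128$, and $0.45-10/128>1/3$. Hence $t(z)\le10m(z)$, and

$$\tau:=\int_Ut(z)\,dz\le\mathcal S.$$

(2) *Approximation by one cut.* Let $o_0$ minimize $t$ over $U$. Put $U_1=\{z\in U:\rho(z,o_0)>4t(z)\}$, and let $f$ be the indicator function of $U_1$. If $U_1$ is empty, set $a=0$. Otherwise, let $o_1$ minimize $t$ over $U_1$, and set $a=\rho(o_0,o_1)$.

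For $z\in U_1$, both $H(z)$ and $H(o_1)$ are disjoint from $H(o_0)$. All three sets have area greater than $|W|/3$, so $H(z)$ meets $H(o_1)$. Thus $\rho(z,o_1)\le2t(z)$. Every $z\in U$ is therefore within distance $4t(z)$ of $o_{f(z)}$, and

$$\bigl|\rho(x,y)-a|f(x)-f(y)|\bigr|\le4t(x)+4t(y),\qquad\forall x,y\in U.\tag{7}$$

If $U_1$ is non-empty, then $a>4t(o_1)\ge4t(o_0)$. All distances between $H(o_0)$ and $H(o_1)$ are then at least $a/2$. Since $\int_W\int_W\rho(x,y)\,dx\,dy\le4\mathcal T$, it follows that $a\le C\mathcal T$.

(3) *Choice of directions.* For $\|v\|_2\le4$, define

$$F(v)=\int_Q\bigl(f(z+v)-f(z-v)\bigr)\,dz.$$

This function is odd. It is 6-Lipschitz, because $0\le f\le1$ and $|(Q+v)\setminus(Q+v')|\le3\|v-v'\|_2$. On each circle of radius between 3 and 4 about the origin, $F$ therefore has a zero, and $|F|\le\eta$ on an arc of length $\eta/3$. Let $V$ be the set of points of this annulus where $|F|\le\eta$. Then $|V|\ge\eta/3$.

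(4) *Opposite crossings create excess.* Fix $v\in V$. Let

$$Z_\pm=\{z\in Q:f(z+v)-f(z-v)=\pm1\},\qquad\zeta_\pm=|Z_\pm|.$$

Then $|\zeta_+-\zeta_-|\le\eta$. The sets $Q-v$ and $Q+v$ are disjoint subsets of $U$, so (7) gives

$$\int_Q\rho(z-v,z+v)\,dz\le a(\zeta_++\zeta_-)+4\tau.\tag{8}$$

Take $z\in Z_+$ and $z'\in Z_-$. Put $p=z-v$, $q=z+v$, $p'=z'-v$ and $q'=z'+v$. Then $f(p)=f(q')=0$ and $f(p')=f(q)=1$. The segments $pq'$ and $p'q$ have the same midpoint $w=(z+z')/2$. With $h=(z'-z)/2$, the triangle inequality through $w$ gives

$$\rho(p,q)+\rho(p',q')\le\rho(p,q')+\rho(p',q)+\operatorname{ex}(w,v+h)+\operatorname{ex}(w,v-h).$$

Applying (7) to the four distances, we obtain

$$2a\le8\bigl(t(p)+t(q)+t(p')+t(q')\bigr)+\operatorname{ex}(w,v+h)+\operatorname{ex}(w,v-h).$$

Integrate over $Z_+\times Z_-$. We have $dz\,dz'=4\,dw\,dh$, and $w$ and $v\pm h$ lie in $W$. Hence

$$2a\zeta_+\zeta_-\le8(\zeta_++\zeta_-)\tau+8\mathcal E.$$

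If $\max\{\zeta_+,\zeta_-\}\ge\eta$, dividing by this maximum gives $2a\min\{\zeta_+,\zeta_-\}\le16\tau+8\mathcal E/\eta$. Otherwise, $\zeta_++\zeta_-\le2\eta$. In both cases,

$$a(\zeta_++\zeta_-)\le2a\eta+16\tau+8\mathcal E/\eta.$$

Substitute this into (8), and use $a\le C\mathcal T$ and $\tau\le\mathcal S$. □

*Proof of Proposition 6* Let $\rho$ be an $L$-metric on the network. A superscript $b$ will refer to its restriction to sheet $b$. Fix a level $j$, a pair $\{b,b'\}$ differing only in coordinate $j$, and a cell of level $j$, rescaled to $W$. For $z\in Q$, let $\gamma(z)$ be the distance between the copies of $z$ in the two sheets. The corresponding commodities contribute $r_j\int_Q\gamma(z)\,dz$ to $\operatorname{dem}(\rho)$.

Apply Lemma 6 to sheet $b$. Every $v\in V$ satisfies $2<\|v\|_\infty\le4$, so the points $z\pm v$ lie in the cell and outside its core. The two sheets are identified at these points. Averaging the triangle inequalities through $z-v$ and through $z+v$ gives

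$$\gamma(z)\le\rho^b(z-v,z+v)+\tfrac12\bigl(\operatorname{ex}^b(z,v)+\operatorname{ex}^{b'}(z,v)\bigr).$$

Integrate over $z\in Q$ and average over $v\in V$. Since $|V|\ge\eta/3$, we obtain

$$\int_Q\gamma(z)\,dz\le C\left(\eta\mathcal T^b+\mathcal S^b+\frac{\mathcal E^b+\mathcal E^{b'}}\eta\right).$$

Summed over the cells of level $j$, the quantities $r_j\mathcal T$, $r_j\mathcal E$ and $r_j\mathcal S$ equal $T_j$, $E_j$ and $S_j$. We now sum over all levels and pairs of sheets. Lemma 5 and the identity $\sum_b\Lambda^b=\operatorname{cap}(\rho)$ give

$$\operatorname{dem}(\rho)\le C\sum_b\sum_{j=1}^s\left(\eta T_j^b+S_j^b+\frac{E_j^b}\eta\right)\le C\left(\eta s+\log(6L)+\frac1\eta\right)\operatorname{cap}(\rho).$$

Take $\eta=1/\sqrt s$. By (6) and Lemma 2,

$$\Gamma^u(n,L)\ge\frac{cs}{\sqrt s+\log(2L)}\qquad\text{whenever }n\ge2^{3s+14}.$$

Choosing the largest such $s$ proves the result for $n\ge2^{17}$. For smaller $n$, it follows from $\Gamma^u\ge1$ after decreasing $c$. □

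### 4.4 The trade-off

**Theorem 2** *Fix $\delta\in(0,1)$. For large $n$, with constants depending only on $\delta$,*

$$\Gamma^u(n,L)=\begin{cases}1+\Theta(\log n/\log L),&2^{\sqrt{\log n}}\le L\le n^{1-\delta},\\[2pt]1+\Theta(1/\log L),&n^{1+\delta}\le L\le2^{n/4}.\end{cases}$$

*Proof* In the first range, put $x=\log n/\log L\ge1$. Propositions 4 and 6 give $cx\le\Gamma^u(n,L)\le Cx$. This proves the claim when $x\ge2/c$. When $x<2/c$, apply Proposition 5(a) with $s=\lfloor\log(n/3)\rfloor$. It gives $\Gamma^u(n,L)-1\ge\delta/54$ for large $n$, which is the required lower bound.

In the second range, $\ln(L/n)\ge\frac\delta{1+\delta}\ln L$, so Proposition 3 gives the upper bound. Proposition 5(b) gives the lower bound. □

Let $L^u(n,g)$ and $L^d(n,g)$ be the least orders for which $\Gamma^u$ and $\Gamma^d$, respectively, are at most $g$.

**Corollary 1** *There is a constant $c>0$ such that $L^u(n,g)=n^{\Theta(1/g)}$ for $2\le g\le c\sqrt{\log n}$. For fixed $\varepsilon\in(0,1)$ and $n\to\infty$,*

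$$n^{1-27\varepsilon-o(1)}\le L^u(n,1+\varepsilon)\le\lceil2n\exp(4+4/\varepsilon)\rceil,$$

$$n^{1/\varepsilon-1-o(1)}\le L^d(n,1+\varepsilon)\le n^{1/\varepsilon+1+o(1)}.$$

*Proof* In the first statement, the lower bound follows from Proposition 6. The upper bound follows from Proposition 4 when $g$ exceeds a suitable constant, and from Proposition 3 otherwise. The second statement follows from Propositions 5(a) and 3, and the third from Theorem 1(b). □

*Example 1* Allow coefficients up to $n^{10}$. In an undirected network, every capacity vector that satisfies these inequalities becomes feasible after a relative increase of $O(1/\log n)$. In a directed network, the worst-case increase is between $1/11-o(1)$ and $1/9+o(1)$. An exact description needs coefficients above $2^{n/4}$ for some large undirected networks, by Proposition 5(b).

## 5 Conclusion

We have measured the strength of metric inequalities as a function of the size of their coefficients. In undirected networks, a constant factor $g\ge2$ requires coefficients $n^{\Theta(1/g)}$, and coefficients linear in $n$ achieve any fixed accuracy. In directed networks, the exponent required for the factor $1+\varepsilon$ is asymptotically within 1 of $1/\varepsilon$.

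Several ranges remain open. For undirected networks and $L<2^{\sqrt{\log n}}$, our bounds are $\Omega(\sqrt{\log n})$ and $O(\log n/\log(2L))$, which do not match in general. We have not determined the order of $\Gamma^u-1$ for $L=n^{1+o(1)}$, nor either factor beyond the upper limits on $L$ in the theorems. For directed networks, we do not know whether sublinear coefficients can guarantee a constant factor.

Our results concern the feasibility of fractional routings, and do not bound the integrality gap of a design model. The proofs of Propositions 1, 3 and 4 do turn the lengths in any Benders ray into explicit families of inequalities of order $L$. Whether these families improve a Benders or branch-and-cut algorithm in practice remains to be tested.
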